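# One-Point Sampling of Time-Varying Constraints: The Optimal Number of Violations in Distributed Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a network must violate time-varying convex constraints when each agent observes its functions only at its own decision. We count the iterations in which the violation exceeds a tolerance $\epsilon$. In every fixed dimension, the minimax expected count over $T$ iterations is
$$\Theta\big(\min\{T,\ \log^3(1/\epsilon)+\tau\log(1/\epsilon)\}\big),$$
where $\tau$ is the worst-case time for a message to cross the network. The cubic term arises from combining one-point sampling with time variation: a single agent facing either difficulty alone needs only $\mathcal O(\log(1/\epsilon))$ violations. The upper bound is attained by a distributed rescaling algorithm whose guarantees are polynomial in the dimension and do not require Slater's condition. The same algorithm controls the losses. With $\epsilon=1/T$, it has $\mathcal O(\sqrt{T\log T})$ network regret and $\mathcal O(\log^3T)$ network cumulative constraint violation.

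## I. Introduction

In bandit convex optimization, a decision maker repeatedly chooses a point and learns the value of an unknown convex loss there. Performance is measured by regret, the excess cumulative loss over the best fixed point. The one-point gradient method of [1] has regret $\mathcal O(T^{3/4})$. The rate $\tilde{\mathcal O}(\sqrt T)$ is attained in polynomial time in [2], and the dependence on the dimension $p$ is reduced to $p^{3/2}$ in [3].

When there are inequality constraints, one may allow some violations and bound their total [4]. For adversarial constraints revealed in full, [5] obtains $\mathcal O(\sqrt T)$ regret with $\tilde{\mathcal O}(\sqrt T)$ cumulative constraint violation (CCV). Smaller CCV is obtained in [6] at the price of larger regret, and in [7] in the plane.

Distributed bandit problems are studied in [8] for fixed, known constraints and in [9] for time-varying constraints with two-point sampling. Zhang et al. [10] treat time-varying constraints with one-point sampling. They prove $\mathcal O(T^{3/4+g})$ network regret and $\mathcal O(T^{1-g/2})$ network CCV for $g\in(0,1/4)$, and they attribute the gap to [8] to their weaker constraint feedback.

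This raises the question of what that feedback intrinsically costs. A sensitive measure is the number of iterations with violation above $\epsilon$. Consider one agent in fixed dimension, without losses. If subgradients are available, cutting planes give a count of $\mathcal O(\log(1/\epsilon))$, even for time-varying constraints [11]. If the constraint is fixed, function values give the same order [12]. In the setting of [10], however, two samples never need to come from the same function, so neither method applies. Dividing a CCV bound by $\epsilon$ gives only a count that is polynomial in $1/\epsilon$.

We determine the correct order. The contributions are as follows.

- We give a distributed one-point algorithm whose expected count is $\mathcal O(\log^3(1/\epsilon)+\tau\log(1/\epsilon))$ for every $T$. Its network regret is $\mathcal O(\sqrt{\tau T\log(1/\epsilon)}+\epsilon T)$ (Theorem 1).
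- We prove a matching lower bound on the count, which holds even without losses (Theorem 2). For this measure, one-point sampling is therefore as good as full information exactly when $\tau\gtrsim\log^2(1/\epsilon)$, once the horizon is long enough.
- As consequences, we improve both static bounds of [10] (TABLE I) and find the optimal order of the number of violations of any size under Slater's condition.

To our knowledge, neither bound on the count has appeared before.

**TABLE I.** Dependence of static regret and CCV on $T$.

| Reference | Type | Constraints and their feedback | Regret | CCV |
|---|---|---|---|---|
| [5] | Centralized | Time-varying, full | $\sqrt T$ | $\sqrt T\log T$ |
| [8] | Distributed | Fixed, full | $T^{\max\{g,1-g/3\}}$ | $T^{1-g/2}$ |
| [9] | Distributed | Time-varying, two-point | $T^{\max\{g,1-g\}}$ | $T^{1-g/2}$ |
| [10] | Distributed | Time-varying, one-point | $T^{3/4+g}$ | $T^{1-g/2}$ |
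| Corollary 1 | Distributed | Time-varying, one-point | $\sqrt{T\log T}$ | $\log^3T$ |

Section II states the model, and Section III gives the algorithm and the results. Section IV explains the cubic rate through an example, and Section V concludes. The theorems are proved in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $[\cdot]_+$ is the componentwise positive part, and $\mathbb B^p$ is the unit ball. We set $d=p+1$ and $\tilde x=\mathrm{col}(1,x)\in\mathbb R^d$ for $x\in\mathbb R^p$. The vectors $e_1,\dots,e_p$ are the standard basis of $\mathbb R^p$, and $\mathbf e=\mathrm{col}(1,\mathbf 0_p)$.

## II. Problem Formulation

There are $n$ agents, connected at iteration $t$ by a directed graph $\mathcal G_t$. Before play begins, an adversary fixes the graphs, convex losses $l_{i,t}:\mathbb X\to\mathbb R$, and componentwise convex constraints $c_{i,t}:\mathbb X\to\mathbb R^{m_i}$.

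At iteration $t$, the agents first exchange messages along $\mathcal G_t$. Agent $i$ then chooses $x_{i,t}\in\mathbb X$ and observes only $l_{i,t}(x_{i,t})$ and $c_{i,t}(x_{i,t})$.

Let $l_t=\frac1n\sum_jl_{j,t}$ and $c_t=\mathrm{col}(c_{1,t},\dots,c_{n,t})$. Following [9], [10], define
$$\text{Net-Reg}(y)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(l_t(x_{i,t})-l_t(y)\big),\qquad \text{Net-CCV}=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[c_t(x_{i,t})]_+\|.$$
Our main object is the *network number of $\epsilon$-violations*,
$$\text{Net-NV}_\epsilon=\frac1n\sum_{i=1}^n\sum_{t=1}^T\mathbf 1\Big\{\max_j\|[c_{j,t}(x_{i,t})]_+\|>\epsilon\Big\}.$$
As in Net-CCV, every decision is tested against the constraints of all agents.

**Assumption 1.**

(a) The known set $\mathbb X$ is closed and convex, and $r\mathbb B^p\subseteq\mathbb X\subseteq\mathbb B^p$ for some $r>0$.

(b) On $\mathbb X$, we have $|l_{i,t}|\le1$ and $\|c_{i,t}\|\le1$.

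(c) The set $\mathcal X=\{x\in\mathbb X:c_t(x)\le\mathbf 0\text{ for all }t\}$ is nonempty.

**Assumption 2.** The union of any $B$ consecutive graphs is strongly connected.

The unit bounds are normalizations. No Lipschitz constant or mixing matrix is needed. Put $\tau=\max\{1,(n-1)B\}$. A relayed message reaches a new agent at least once every $B$ iterations, so it reaches everyone within $\tau$ iterations. The agents know $\tau$ and $T$.

## III. Proposed Distributed Algorithm and Performance Analysis

### A. Proposed Distributed Algorithm

Fix $\epsilon\in(0,1]$ and set
$$L=\Big\lceil\log_2\frac{2p}{r\epsilon}\Big\rceil,\quad \rho=\frac1{10},\quad \delta=\frac1{2000d},\quad \eta=\frac{\delta}{10^5d^3L},\quad \gamma=\frac{\eta\rho}{dL},$$
$$k_0=\frac{\delta}{20\gamma}=5\cdot10^4d^4L^2,\qquad \theta=10^3d\tau+p\sqrt{\frac{\tau T}L}+\frac{\epsilon T}{pL}.$$

**State and update.** A state is a pair $(A,q)$ with $A\in\mathbb R^{d\times d}$, $\det A>0$, $q\in\mathbb R^d$ and $\|q\|\le1/2$. Write $z=4dq$ and $h=A^{-\top}\mathbf e$.

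A step is a pair $S=(M,g)\in\mathbb R^{d\times d}\times\mathbb R^d$, with size $|S|=\|M\|+\|g\|$. For $|S|\le1/10$, the operation $\mathrm{Update}(S)$ sets
$$\kappa=\max\{1,2\|q-g\|\},\qquad q^+=\frac{q-g}\kappa,\qquad A^+=(2-\kappa)(1-2|S|^2)(I+M)A. \tag{1}$$

**Centering.** Let $\mathcal C=\{s\tilde x:x\in\mathbb X,\ 0\le s\le1/\theta\}$. This set is an intersection of half-spaces $\langle a,\cdot\rangle\le b$, each having either $b=0$ or $(a,b)=(\mathbf e,1/\theta)$.

As long as the ellipsoid $A^{-1}(z+2\rho\mathbb B^d)$ is not contained in $\mathcal C$, the operation $\mathrm{Center}$ picks one of these half-spaces that does not contain it and applies
$$\mathrm{Update}\big(\tfrac\delta2vv^\top,\ \delta v\big),\qquad v=A^{-\top}a/\|A^{-\top}a\|. \tag{2}$$
The loop terminates by Lemma 2. Afterwards,
$$0<\|h\|/5\le\langle h,z\rangle\le1/\theta. \tag{3}$$

**Sampling.** For a unit vector $u\in\mathbb R^d$, define $x(u)\in\mathbb X$ and $\chi(u)$ by
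$$A^{-1}(z+\rho u)=\langle h,z+\rho u\rangle\,\tilde x(u),\qquad \chi(u)=\frac{\langle h,z+\rho u\rangle}{\langle h,z\rangle}\in\Big[\frac12,\frac32\Big].$$
Agent $i$ draws $u$ with density $\chi$ relative to the uniform law on the sphere and plays $x(u)$. It then raises an *alarm* with probability
$$\tfrac12\,\chi(u)^{1/L-1}\,\psi_{i,t}(x(u))^{1/L},\qquad\text{where }\ \psi_{i,t}=\big[\|[c_{i,t}]_+\|-\epsilon/2\big]_+. \tag{4}$$
Its *record* consists of $u$, the observed loss, the alarm bit, and an independent uniform tag in $[0,1]$.

**Steps.** For $\alpha\in(0,1]$, let
$$P_\alpha(u)=\Big(\rho\big(1+\tfrac\alpha d\big)uu^\top-\tfrac1d\langle u,z+\rho u\rangle I,\ \ u\Big).$$
A record with direction $u$ and loss value $f$ gives the loss step
$$S^l=\tau f\Big(\frac{d\langle h,z\rangle}\rho P_1(u)-(0,h)\Big). \tag{5}$$
Given $1\le k\le k_0$ alarms with directions $u_1,\dots,u_k$, compute
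$$(M,g)=\sum_{j=1}^kP_{1/L}(u_j),\quad s=|(M,g)|,\quad \omega=\min\Big\{1,\frac{\eta s}\delta\Big\},\quad \beta=\min\Big\{\eta,\frac\delta s\Big\},$$
$$Q=(M^\top M)^{1/2}+\frac{gg^\top}{3\|g\|},\qquad \nu=\frac{\delta\omega^2}{6d}+\frac{\gamma k}{4d}.$$
The second term of $Q$ is zero if $g=0$. The constraint step is
$$S^c=\beta\,(M+\omega Q,\ g)-(\nu I,\ 0), \tag{6}$$
and $S^c=0$ if $k=0$.

> **Algorithm 1: Distributed Bandit Rescaling with One-Point Sampling**
>
> Divide time into blocks of $\tau$ iterations. Blocks 1 and 2 use the state obtained by centering $(\theta I,\mathbf 0)$. In block $b$, each agent does the following.
>
> 1. At every iteration, it samples with the state of block $b$, using fresh private randomness, and creates a record.
> 2. Among the records of block $b-1$ that it knows, it relays the one with the smallest tag. It also relays the alarmed records with the smallest tags, up to $k_0$ of them.
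> 3. At the end of block $b\ge2$, it computes (5) and (6) from these records and the state of block $b-1$. It applies $\mathrm{Update}(S^l+S^c)$ and then $\mathrm{Center}$ to that state, obtaining the state of block $b+1$.

With a common tie-breaking rule in $\mathrm{Center}$, all agents hold the same states.

Several ingredients have precedents. Pairing an additive update with a linear rescaling goes back to the rescaled perceptron [13], and (2) is a shallow cut in the sense of [14]. Sphere sampling comes from [1], and one-point estimates of a smoothed gradient and Hessian drive the method of [3]. The power $1/L$ plays the role of the blurred logarithm that [15] uses for a fixed star-convex function. Interleaving copies to absorb delay is due to [16].

### B. Network Regret and Number of Violations

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $y\in\mathcal X$,*
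$$\mathbf E[\text{Net-NV}_\epsilon]=\mathcal O(p^6L^3+p^2\tau L),\qquad \mathbf E[\text{Net-Reg}(y)]=\mathcal O\big(p^2\sqrt{\tau TL}+\epsilon T\big).$$
*The implied constants are absolute.*

Appendix B contains the proof. The next theorem shows that the dependence of the count on $\epsilon$ and $\tau$ is optimal.

**Theorem 2.** *Let $\mathbb X=\mathbb B^p$ and $\epsilon\le2^{-48}$, and fix any $n,B,T$. For every randomized distributed algorithm with one-point sampling, some instance satisfying Assumptions 1 and 2 has*
$$\mathbf E[\text{Net-NV}_\epsilon]\ge c_0\min\big\{T,\ \log^3(1/\epsilon)+\tau\log(1/\epsilon)\big\},$$
*where $c_0>0$ is absolute. The instance has zero losses and scalar $1$-Lipschitz constraints, all of which are at most $-\epsilon/2$ at a common point.*

Appendix C contains the proof.

**Remark 1.** The cubic lower bound holds even if all samples are shared instantly. The term $\tau\log(1/\epsilon)$ is necessary even if each agent sees its entire constraint after deciding.

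With that stronger feedback and no losses, this term is also sufficient. In each of two interleaved sequences of blocks, play the centroid of a localization set and make one subgradient cut after any block containing an $\epsilon$-violation. Each cut removes at least a $1/e$ fraction of the volume [11] and preserves $(1-\epsilon)y+\epsilon\mathbb X$ for $y\in\mathcal X$. The count is therefore $\mathcal O(p\tau\log(1/\epsilon))$.

Thus, in fixed dimension and for long horizons, one-point sampling multiplies the optimal count by $\Theta(1+\log^2(1/\epsilon)/\tau)$.

Since $\text{Net-CCV}\le\sqrt n\,(\epsilon T+\text{Net-NV}_\epsilon)$, Theorem 1 gives the following.

**Corollary 1.** *For fixed $p,r,n,B$ and $\epsilon=1/T$, Algorithm 1 has expected network regret $\mathcal O(\sqrt{T\log T})$ and expected network CCV $\mathcal O(\log^3T)$.*

Under Slater's condition, violations of every size can be counted.

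**Corollary 2.** *Suppose also that some unknown $x_s\in\mathbb X$ satisfies $c_t(x_s)\le-\sigma\mathbf 1$ for all $t$, where $\sigma>0$ is known. For any $\zeta\in(0,1]$, let $L=\lceil\log_2(4p/(r\zeta\sigma))\rceil$. Then one can achieve, for all $y\in\mathcal X$,*
$$\mathbf E[\text{Net-NV}_0]=\mathcal O(p^6L^3+p^2\tau L),\qquad \mathbf E[\text{Net-Reg}(y)]=\mathcal O\big(p^2\sqrt{\tau TL}+\zeta T\big).$$

*Proof.* Apply Theorem 1 to the scalar constraints $\frac12(\max_k[c_{i,t}]_k+\zeta\sigma)$ with $\epsilon=\zeta\sigma/2$. Their $\epsilon$-violations are exactly the violations of the original constraints. The point $(1-\zeta)y+\zeta x_s$ is feasible for them, and its cumulative loss exceeds that of $y$ by at most $2\zeta T$. ∎

For $\zeta=\sigma$, this count has the optimal order in $\sigma$ and $\tau$, by Theorem 2 with $\epsilon=2\sigma$.

**Remark 2.** Algorithm 1 uses more resources than the method of [10]. It needs $T$ and $\tau$, and a message can contain $k_0+1$ records. When $\mathbb X$ is a polytope, such as a box, the test in $\mathrm{Center}$ requires one norm per facet, and the expected total number of steps (2) is $\mathcal O(p^2L)$. The expected running time is then polynomial. We do not claim that the constants, the powers of $p$, or the CCV in Corollary 1 are optimal.

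## IV. An Illustrative Example

In place of simulations, we describe informally why the exponent is three. Consider one agent facing $c_t(x)=a_t|x-\vartheta|$, where $\vartheta$ is hidden and the gain $a_t\in(0,1]$ changes at every iteration. Put $K=\log(1/\epsilon)$. A sample reveals
$$\ln|x-\vartheta|+\ln a_t .$$

The adversary can spread $\ln a_t$ over a range of order $K$ while keeping a typical violation above $\epsilon$. Halving the distance to $\vartheta$ changes the signal by only a constant, so detecting it takes about $K^2$ samples. About $K$ halvings are needed, for a total of $K^3$ violations.

A subgradient would reveal the direction of $\vartheta$ at once, and a constant gain would cancel between two samples. Appendix C makes the argument rigorous, including against algorithms that explore many scales simultaneously.

## V. Conclusions

In fixed dimension and over long horizons, the optimal number of $\epsilon$-violations under one-point sampling of time-varying constraints has order $\log^3(1/\epsilon)+\tau\log(1/\epsilon)$. One algorithm attains this count with network regret $\tilde{\mathcal O}(\sqrt{\tau T})+\mathcal O(\epsilon T)$. The optimal dependence on the dimension and the corresponding count under two-point sampling are left open.

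## Appendix

### A. Useful Lemmas

For a state $(A,q)$ and $y\in\mathbb X$, put $Y=A\tilde y$ and define
$$G(y)=\|Y\|-\langle q,Y\rangle\ \ge\ \tfrac12\|Y\|,\qquad V=\ln\det A-2d\|q\|^2.$$
The function $G(y)$ will serve as a regret budget against $y$, while $V$ measures progress. Their first-order changes under a step $S=(M,g)$ are the linear forms
$$\Gamma_y(S)=\langle g,Y\rangle+\Big\langle\frac Y{\|Y\|}-q,\ MY\Big\rangle,\qquad \Lambda(S)=\operatorname{tr}M+\langle z,g\rangle.$$
Note that $\big\|Y/\|Y\|-q\big\|\le3/2$ and $\|z\|\le2d$.

Call $y\in\mathbb X$ *admissible* if $\psi_{i,t}(y)=0$ for all $i,t$. Fix $x^*\in\mathcal X$. By convexity, the points
$$y_0=(1-\epsilon/2)x^*,\qquad y_j=y_0+(r\epsilon/2)e_j\quad(1\le j\le p)$$
are admissible. The matrix $[\tilde y_0,\dots,\tilde y_p]$ has determinant $(r\epsilon/2)^p$. Hadamard's inequality therefore gives, in every state,
$$V\le pL+\sum_{j=0}^p\ln\big(2G(y_j)\big). \tag{7}$$

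**Lemma 1.** *If $|S|\le1/10$, then (1) produces a state, and for all $y\in\mathbb X$,*
$$G^+(y)\le G(y)+\Gamma_y(S),\qquad V^+\ge V+\Lambda(S)-5d|S|^2.$$

*Proof.* Clearly $\|q^+\|\le1/2$ and $\det A^+>0$. Let $Y'=Y+MY$, $q'=q-g$, and $G'=\|Y'\|-\langle q',Y'\rangle$. From
$$\|Y'\|\le\|Y\|+\frac{\langle Y,MY\rangle}{\|Y\|}+\frac{\|MY\|^2}{2\|Y\|}$$
we get $G'\le G(y)+\Gamma_y(S)+\frac12|S|^2\|Y\|$. Also $G'\ge0.4\cdot0.9\|Y\|\ge\|Y\|/4$. Hence $(1-2|S|^2)G'\le G(y)+\Gamma_y(S)$. The first claim follows because
$$G'-(2-\kappa)\big(\|Y'\|-\langle q^+,Y'\rangle\big)=(\kappa-1)\big(\|Y'\|-2\langle q^+,Y'\rangle\big)\ge0.$$

For the second claim, the series for the logarithm gives $\ln\det(I+M)\ge\operatorname{tr}M-d\|M\|^2$. Passing to $((I+M)A,q')$ therefore changes $V$ by at least $\Lambda(S)-2d|S|^2$. The factor $1-2|S|^2$ costs at most $2.1d|S|^2$. Finally, with $a=\kappa-1\in[0,2|S|]$, the factors involving $\kappa$ change $V$ by
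$$d\Big(\ln(1-a)+a+\frac{a^2}2\Big)\ge-\frac{da^3}{3(1-a)}\ge-\frac{d|S|^2}3.\qquad∎$$

**Lemma 2.** *Each step (2) increases $V$ by some $\Delta V\ge\delta/5$ and increases each $G(y)$, $y\in\mathbb X$, by at most $2\theta\Delta V$. The operation $\mathrm{Center}$ terminates.*

*Proof.* Let $b'=b/\|A^{-\top}a\|\ge0$. The choice of half-space gives $\langle v,z\rangle+1/5>b'$. By Lemma 1,
$$\Delta V\ge\delta\big(\tfrac12+\langle v,z\rangle\big)-\tfrac{45}4d\delta^2\ge\delta\big(\tfrac15+b'\big).$$
Since $\tilde y/\theta\in\mathcal C$, we have $\langle v,Y\rangle\le\theta b'$. The value of $\Gamma_y$ on this step is $\delta\langle v,Y\rangle$ times a factor in $[1/4,7/4]$. It is thus at most $2\delta\theta b'\le2\theta\Delta V$.

Consequently, the right side of (7) grows at most logarithmically in the total gain of $V$. That gain is therefore bounded, and so is the number of steps. ∎

The next lemma turns function values into valid steps.

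**Lemma 3.** *The matrix part of $P_\alpha(u)$ has norm at most $3$, and $\Lambda(P_\alpha(u))=\rho\alpha/d$.*

*Moreover, let $\phi$ be continuous and positively homogeneous of degree $\alpha$ on an open cone that contains $\mathcal D=z+\rho\mathbb B^d$ and is closed under adding nonnegative multiples of $Y$. Suppose that $\phi(w+sY)\le\phi(w)+sb$ for all $w$ in the cone and all $s\ge0$. For uniform $u$, let $(\bar M,\bar g)=\mathbf E[\phi(z+\rho u)P_\alpha(u)]$. Then*
$$\langle\bar g,Y\rangle+6\|\bar MY\|\le\rho b/d. \tag{8}$$

*Proof.* The first two claims follow directly from the definition of $P_\alpha$.

For (8), fix $\|v\|\le6$ and set $W(w)=1+(1+\alpha/d)\langle v,w-z\rangle$. This weight is positive on $\mathcal D$ and has average one there. If $\phi$ is smooth, the average of $W\partial_Y\phi$ over $\mathcal D$ is therefore at most $b$. Let $\bar\phi$ be the average of $\phi$ over $\mathcal D$. The divergence theorem gives
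$$\frac d\rho\,\mathbf E\big[(W\phi)(z+\rho u)\langle u,Y\rangle\big]-\Big(1+\frac\alpha d\Big)\langle v,Y\rangle\bar\phi\le b.$$
This inequality does not use homogeneity, and it extends to continuous $\phi$ by mollification.

Differentiating $\int_{s\mathcal D}\phi=s^{d+\alpha}\int_{\mathcal D}\phi$ at $s=1$ yields
$$(d+\alpha)\bar\phi=\frac d\rho\,\mathbf E\big[\phi(z+\rho u)\langle u,z+\rho u\rangle\big].$$
Substituting this identity gives $\langle\bar g,Y\rangle+\langle v,\bar MY\rangle\le\rho b/d$. Now maximize over $v$. ∎

We apply Lemma 3 to perspective functions. For convex $f$ on $\mathbb X$, define $f^\sharp(sA\tilde x)=sf(x)$ for $s>0$. This function is convex and homogeneous of degree one, hence subadditive. In a centered state, $\mathcal D$ lies in the interior of its domain, and
$$f^\sharp(w+sY)\le f^\sharp(w)+sf(y),\qquad f^\sharp(z+\rho u)=\langle h,z\rangle\chi(u)f(x(u)). \tag{9}$$

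### B. The Proof of Theorem 1

The theorem is trivial for $T<\tau$. Otherwise, complete the last block with zero functions and, for the analysis, perform the update associated with every block.

In Lemmas 4–6, fix a block and condition on the earlier blocks of the same parity. These determine its state. All directions in the block are then independent with density $\chi$. Let $k\le k_0$ be the number of alarms used in (6).

**Lemma 4.** *We have $\Lambda(S^l)=0$ and $|S^l|\le50d\tau/\theta$. If $R(y)$ is the block's contribution to $\text{Net-Reg}(y)$, then $\mathbf E[\Gamma_y(S^l)]\le-\mathbf E[R(y)]$ for every $y\in\mathbb X$.*

*Proof.* The first two claims follow from Lemma 3 and (3).

The smallest tag selects a uniform pair $(j,t)$ in the block, independently of the directions. Apply Lemma 3 to $l_{j,t}^\sharp$ with $\alpha=1$ and $b=l_{j,t}(y)$. Using (9) and $\Gamma_y(0,h)=\langle h,Y\rangle=1$, we obtain
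$$\mathbf E[\Gamma_y(S^l)\mid j,t]\le\tau\big(l_{j,t}(y)-\mathbf E[l_{j,t}(x(u))]\big).$$
Average over the $n\tau$ pairs, and note that every $x_{i,t}$ has the law of $x(u)$. ∎

**Lemma 5.** *We have $|S^c|\le3\delta$ and $\Lambda(S^c)-10d|S^c|^2\ge\frac34\gamma k$. For admissible $y$, also $\mathbf E[\Gamma_y(S^c)]\le0$.*

*Proof.* Assume $k\ge1$.

**(i) Size and progress.** Lemma 3 gives $\gamma k=\eta\Lambda(M,g)\le2d\eta s$. Also $\gamma k\le\delta/20$. Since $\beta s=\delta\omega=\min\{\eta s,\delta\}$, it follows that $\nu\le\delta\omega$. Together with $\|Q\|\le s$, this gives $|S^c|\le3\delta\omega$.

Next, $\operatorname{tr}Q\ge s/3$, so
$$\Lambda(S^c)\ge\frac\beta\eta\gamma k+\frac{\delta\omega^2}6-\frac{\gamma k}4\ge\frac34\gamma k+\frac{\delta\omega^2}{12}.$$
The last inequality is immediate if $\beta=\eta$. Otherwise $\omega=1$, and it follows from $\gamma k\le\delta/12$. Finally, $10d|S^c|^2\le90d\delta^2\omega^2\le\delta\omega^2/12$.

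**(ii) Effect on an admissible point.** Condition further on all tags and alarm bits of the block. The selected directions remain independent. By (4) and (9), the direction of an alarm raised by agent $j$ at iteration $t$ has density proportional to $\psi_{j,t}^\sharp(z+\rho u)^{1/L}$.

Lemma 3 applies to $(\psi_{j,t}^\sharp)^{1/L}$ with $\alpha=1/L$ and $b=0$. Summing over the selected alarms, the conditional mean $(\bar M,\bar g)$ of $(M,g)$ satisfies
$$\langle\bar g,Y\rangle+6\|\bar MY\|\le0. \tag{10}$$

Put
$$X=\Gamma_y(M-\bar M,\,g-\bar g),\qquad \Delta=\frac{\|(M-\bar M)Y\|+|\langle g-\bar g,Y\rangle|}{\|Y\|}.$$
Then $\mathbf EX=0$ and $|X|\le\frac32\Delta\|Y\|$. Independence and Minkowski's inequality give $\mathbf E\Delta^2\le16k$. Furthermore,
$$\|QY\|\le\|\bar MY\|+\tfrac13|\langle\bar g,Y\rangle|+\Delta\|Y\|.$$
Since $\langle\bar g,Y\rangle\le0$ and $\omega\le1$, we get
$$\Gamma_y(M+\omega Q,g)\le X+\tfrac32\omega\Delta\|Y\|+\tfrac12\big(\langle\bar g,Y\rangle+6\|\bar MY\|\big).$$
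The last term is nonpositive by (10). Now use $0\le\eta-\beta\le\eta\omega$ and $\Gamma_y(\nu I,0)=\nu G(y)\ge\nu\|Y\|/2$ to obtain
$$\Gamma_y(S^c)\le\eta X+\big(3\eta\omega\Delta-\nu/2\big)\|Y\|.$$
By the arithmetic–geometric mean inequality,
$$3\eta\omega\Delta\le\frac{\delta\omega^2}{12d}+\frac{27d\eta^2\Delta^2}\delta.$$
The last term has mean at most $432d\eta^2k/\delta\le\gamma k/(8d)$. Thus $\mathbf E[3\eta\omega\Delta]\le\mathbf E[\nu/2]$, which proves the claim. ∎

**Lemma 6.** *The block contributes at most $(12+2\tau/k_0)\,\mathbf Ek$ to the expectation of $\text{Net-NV}_\epsilon$.*

*Proof.* Let $k'$ be the total number of alarms in the block and $\mu=\mathbf Ek'$, so that $k=\min\{k',k_0\}$.

If an agent violates its own constraint by more than $\epsilon$, the probability (4) is at least $\frac12\cdot\frac23\cdot\frac12=\frac16$. All decisions have the same law, so a union bound over the constraints bounds the block's expected contribution by $\min\{\tau,6\mu\}$.

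The alarms are independent, and hence
$$\mathbf Ek\ge k_0\,\mathbf E\big[1-(1-1/k_0)^{k'}\big]\ge k_0(1-e^{-\mu/k_0})\ge\tfrac12\min\{\mu,k_0\}.$$
The two bounds together give the claim. ∎

*Proof of Theorem 1.* Consider the blocks of one parity. Let $k_{\rm tot}$ be the total number of alarms used, $Z$ the total increase of $V$ during centering, and $R_{\rm tot}(y)$ the regret in these blocks. By Lemmas 1 and 2, inequality (7), and induction over the blocks, all quantities below are bounded and hence integrable.

Every step satisfies $|S^l+S^c|\le1/20+3\delta\le1/10$, so Lemma 1 applies. Initially $G(y)\le2\theta$. Lemmas 1, 2, 4 and 5 give, for admissible $y$,
$$\mathbf E\big[G_{\rm end}(y)+R_{\rm tot}(y)\big]\le2\theta(1+\mathbf EZ). \tag{11}$$
There are at most $T/\tau$ blocks of this parity, and initially $V=d\ln\theta$. The same lemmas give, on every sample path,
$$V_{\rm end}-d\ln\theta\ge Z+\tfrac34\gamma k_{\rm tot}-25000\,d^3\tau T/\theta^2. \tag{12}$$

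Apply (11) to $y_0,\dots,y_p$ and use $R_{\rm tot}\ge-2T$. By (7) and Jensen's inequality,
$$\mathbf EV_{\rm end}-d\ln\theta\le pL+d\ln\big(4+4\mathbf EZ+4T/\theta\big).$$
Since $d\ln(1+x)\le x/2+d\ln(2d)$ for $x\ge0$, combining this with (12) yields
$$\tfrac12\mathbf EZ+\tfrac34\gamma\,\mathbf Ek_{\rm tot}\le pL+d\ln\big(8d(1+T/\theta)\big)+25000\,d^3\tau T/\theta^2=\mathcal O(pL).$$
The final estimate uses $T/\theta\le pL/\epsilon$ and $\theta^2\ge p^2\tau T/L$.

As $G_{\rm end}\ge0$, inequality (11) bounds the expected regret by
$$\mathcal O(\theta pL)=\mathcal O\big(p^2\tau L+p^2\sqrt{\tau TL}+\epsilon T\big).$$
The first term can be dropped, because regret is at most $2T$ and $\min\{\tau L,T\}\le\sqrt{\tau TL}$.

By Lemma 6, the expected count is
$$\mathcal O\Big(\Big(\frac1\gamma+\frac\tau{\gamma k_0}\Big)pL\Big)=\mathcal O(p^6L^3+p^2\tau L).$$
Adding the two parities finishes the proof. Lemma 2 also bounds the expected number of centering steps for each parity by $5\mathbf EZ/\delta=\mathcal O(p^2L)$, as stated in Remark 2. ∎

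### C. The Proof of Theorem 2

We construct one random instance for each of the two terms. The larger of the resulting bounds proves the theorem. By averaging, it suffices to treat deterministic algorithms. The constraints depend only on the first coordinate, so we identify a decision with that coordinate. All losses are zero, and agents other than agent 1 have the constant constraint $-1$.

**(i) The cubic term.** Let $K\ge48$ be the largest multiple of four with $2^{-K}\ge\epsilon$, and let $\lambda=K/24$. Draw $\vartheta$ uniformly from $2^{-K}\{0,\dots,2^K-1\}$. Independently, draw i.i.d. variables $\xi_t$ with density $\frac12s^2e^{-s}$ on $s>0$. Use complete graphs and set
$$c_{1,t}(x)=\tfrac12e^{-\lambda\xi_t}m(x,\vartheta)-2^{-K},\qquad m(x,\vartheta)=\max\{|x-\vartheta|,2^{-K}\}.$$
These functions are convex, $1$-Lipschitz, bounded by one in absolute value, and at most $-\epsilon/2$ at $\vartheta$. The sample at iteration $t$ is equivalent to
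$$O_t=\ln m(x_{1,t},\vartheta)-\lambda\xi_t.$$

**(i-1) Keeping the posterior spread out.** Consider an observer who sees all samples and receives some additional information. The device is adapted from the density-restoring argument of [17].

The observer maintains the posterior $\pi$ of $\vartheta$ and a half-open dyadic interval $J_0\ni\vartheta$ of length $2^{-D}$. Initially $J_0=[0,1)$. Call a dyadic interval $J\subseteq J_0$ of length $2^{-D-j}\ge2^{-K}$ *heavy* if $\pi(J)\ge e\,2^{-j/2}$.

Before each iteration, while some interval $J$ is heavy, the observer is told whether $\vartheta\in J$. If the answer is yes, $J$ replaces $J_0$. Each answer either increases $D$ or shrinks the finite support of $\pi$, so this procedure terminates.

An interval of radius $2^{-D-j}$ meets at most three dyadic intervals of length $2^{-D-j}$. On termination we therefore have, for every $x$ and every integer $j\ge0$,
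$$\pi\big\{m(x,\vartheta)<2^{-D-j}\big\}\le3e\,2^{-j/2}. \tag{13}$$
The event is empty when $D+j\ge K$.

Let $\Phi=\mathcal H(\pi)+\frac{\ln2}2D$, where $\mathcal H$ is Shannon entropy in nats. Consider a question about a heavy interval with $\pi(J)=s$. It reduces the expected entropy by the binary entropy of $s$, which is at most
$$s\ln(e/s)\le\tfrac{\ln2}2\,sj.$$
It also increases $D$ by $sj$ in expectation. Thus the additional information never decreases $\mathbf E\Phi$.

**(i-2) Information in one sample.** Since $\mathbf E\xi_t^{-1}=\mathbf E\xi_t^{-2}=1/2$, for every $a\ge0$ we have
$$\mathrm{KL}(\xi_t+a\,\|\,\xi_t)=a-2\,\mathbf E\ln(1+a/\xi_t)\le a^2/2, \tag{14}$$
where we used $\ln(1+s)\ge s-s^2/2$.

Condition on the observer's history, which determines $x=x_{1,t}$. Let $m^*=\sup_{\vartheta'\in J_0}m(x,\vartheta')$. Then
$$0\le\ln\frac{m^*}{m(x,\vartheta)}\le\ln\Big(1+\frac{2^{-D}}{m(x,\vartheta)}\Big).$$
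By (13), the second moment of the right side is at most the absolute constant
$$C_1=\ln^22+3e\sum_{j\ge0}2^{-j/2}\ln^2(1+2^{j+1}).$$

Mutual information is at most the average divergence from any fixed reference law. Take the law of $\ln m^*-\lambda\xi_t$ as the reference. By (14), the sample $O_t$ reduces the expected entropy by at most $C_1/(2\lambda^2)$.

**(i-3) Counting violations.** Initially $\Phi=K\ln2$. Because $\mathcal H(\pi)\le(K-D)\ln2$, we always have $\Phi\le K\ln2-\frac{\ln2}2D$. The depth $D_t$ just before the decisions at iteration $t$ therefore satisfies
$$\mathbf ED_t\le C_2(t-1)/K^2$$
for an absolute constant $C_2$.

Let $t\le1+K^3/(16C_2)$. Markov's inequality gives $\Pr(D_t>K/4)\le1/4$. Every decision $x_{i,t}$ is determined by the observer's history. When $D_t\le K/4$, inequality (13) bounds the conditional probability of $|x_{i,t}-\vartheta|<2^{-K/2}$ by $3e\,2^{-K/8}<1/4$.

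Hence $|x_{i,t}-\vartheta|\ge2^{-K/2}$ with probability at least $1/2$. Independently, $\xi_t\le6$ with probability at least $1/2$. When both events occur,
$$c_{1,t}(x_{i,t})\ge\tfrac12e^{-K/4}2^{-K/2}-2^{-K}>2^{-K}\ge\epsilon.$$
It follows that $\mathbf E[\text{Net-NV}_\epsilon]\ge\frac14\min\{T,K^3/(16C_2)\}$.

**(ii) The network term.** We use the standard device of delaying information along a path, as in [18]. For $n\ge2$, let $\mathcal G_t$ be the undirected path $1,2,\dots,n$ when $B$ divides $t-1$, and let it have no edges otherwise. Divide time into stages of $B\lfloor n/2\rfloor\ge\tau/2$ iterations. For $n=1$, use stages of one iteration.

Let $J_0=[0,1]$, and let $J_k$ be the left or right closed third of $J_{k-1}$, chosen by a fair coin. In stage $k$, set
$$c_{1,t}(x)=\tfrac12\operatorname{dist}(x,J_k)-\epsilon/2.$$
These constraints have the properties listed in the theorem, since the intervals are nested.

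Messages are exchanged before sampling. During stage $k$, the new coin can therefore influence the decisions of agents $1,\dots,\lfloor n/2\rfloor$ only. This remains true if agent 1 sees its entire constraint after each decision.

Each of the other agents, who make up at least half of the network, is at distance at least $3^{-k}/2$ from $J_k$ with probability at least $1/2$. This is an $\epsilon$-violation whenever $3^k<1/(6\epsilon)$. There are $\Omega(\log(1/\epsilon))$ such stages, so
$$\mathbf E[\text{Net-NV}_\epsilon]=\Omega\big(\min\{T,\tau\log(1/\epsilon)\}\big).\qquad∎$$
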